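\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\Lap}{\operatorname{Lap}}

\title{Nearly Optimal Rates for Private Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an $\eps$-differentially private algorithm for $K$-armed adversarial bandits whose expected regret against an oblivious adversary is
$O\big(\sqrt{KT}+\frac K\eps\log^3(2+\frac{\eps T}K)\big)$.
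The best previous bound was $O(\sqrt{KT/\eps})$, due to Asi, Raman and Talwar, who asked whether the cost of privacy can be made additive. Our bound shows that it can. Its first term is optimal up to a constant, and its second up to a factor $\log^2(2+\eps T/K)$. For bandits with advice from $N$ experts, the same approach gives regret $\tilde O(\sqrt{KT}+N/\eps)$ under pure privacy and $\tilde O(\sqrt{KT}+(NKT)^{1/3}/\eps^{2/3})$ under approximate privacy.
\end{abstract}

\section{Introduction}

An adversarial bandit problem consists of $T$ loss functions $\ell_1,\dots,\ell_T:[K]\to[0,1]$, fixed in advance and unknown to the learner. At time $t$ the learner pulls an arm $I_t$ and sees the single number $\ell_t(I_t)$. It is judged by its expected regret
\[
\E\Big[\sum_{t=1}^T\ell_t(I_t)\Big]-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i).
\]
When each round corresponds to a person, such as a patient or a customer, later pulls can disclose that person's feedback. Differential privacy limits this disclosure, and we ask how much regret it costs.

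Without privacy the minimax regret is $\Theta(\sqrt{KT})$ \cite{ACFS02,AB09}. Under $\eps$-differential privacy, Asi, Raman and Talwar \cite{ART25} obtained $O(\sqrt{KT/\eps})$ by running a non-private algorithm on noisy batch averages. To our knowledge this is the best bound to date, and it is the one quoted in recent work \cite{PST26,He26}. It exceeds the non-private rate by an unbounded factor as soon as $\eps\to0$. With stochastic losses \cite{SS19,AB22} or full information \cite{AS17}, by contrast, privacy only adds a term that is polylogarithmic in $T$. Whether the same holds for adversarial bandits was left open in \cite{ART25}, together with a barrier for EXP3 and its batched variants.

\medskip
\noindent\textbf{Main Contributions.} We answer this question positively. Theorem~\ref{thm:main} gives a polynomial-time $\eps$-differentially private algorithm with regret
\[
O\Big(\sqrt{KT}+\frac K\eps\log^3\Big(2+\frac{\eps T}K\Big)\Big).
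\]
For example, at $\eps=\sqrt{K/T}$ the regret falls from $K^{1/4}T^{3/4}$ to $\tilde O(\sqrt{KT})$. There are two consequences.
\begin{itemize}
\item[(1)] \textbf{The minimax rate.} For all $\eps\in[K/T,1]$, the minimax regret is $\sqrt{KT}+K/\eps$, up to logarithmic factors in the second term only.
\item[(2)] \textbf{Privacy at a constant-factor cost.} The non-private rate $O(\sqrt{KT})$ is attained whenever $\eps\ge\sqrt{K/T}\log^3(2+T/K)$. This was previously known only for constant $\eps$.
\end{itemize}
We also improve two of the three bounds of \cite{ART25} for bandits with expert advice (Table~\ref{tab}). Their remaining bound, $\tilde O(\sqrt{KT}/\eps)$, is still preferable when the number of experts is very large.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\caption{Regret upper bounds. The last two rows omit logarithmic factors.}\label{tab}
\begin{tabular}{|l|c|c|}
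\hline
 & \textbf{Asi et al.\ \cite{ART25}} & \textbf{This paper}\\\hline
Bandits, $\eps$-DP & $\sqrt{KT/\eps}$ & $\sqrt{KT}+\frac K\eps\log^3(2+\frac{\eps T}K)$\\\hline
Expert advice, $\eps$-DP & $\sqrt{NT/\eps}$ & $\sqrt{\min\{K,N\}T}+\frac N\eps$\\\hline
Expert advice, $(\eps,\delta)$-DP & $\frac{N^{1/6}K^{1/2}T^{2/3}}{\eps^{1/3}}+\frac{\sqrt N}{\eps}$ & $\sqrt{KT}+\frac{(NKT)^{1/3}}{\eps^{2/3}}$\\\hline
\end{tabular}
\end{table}

\subsection{Related Works}

\textbf{Adversarial Bandits and Experts.} Feeding a full-information learner with dedicated exploration rounds is a classical reduction \cite{AK04}, which by itself gives regret of order $T^{2/3}$. We stack such reductions at geometrically increasing exploration rates. The schedule is analogous to successive elimination for stochastic bandits, and we avoid a factor $\log K$ by the budgeting idea of median elimination \cite{EMM06}. Our basic component has very small regret to one designated expert and moderate regret to another. Non-private guarantees of this kind are due to Even-Dar et al.\ \cite{EKMW08}; see also \cite{KP11,SNL14}. For expert advice we also use the Prod update \cite{CMS07}, and low-variance exploration in the spirit of \cite{DHK11}, computed with increasing weights as in online set cover \cite{AAABN03}.

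\medskip
\noindent\textbf{Private Online Learning.} We rely on the binary tree counter \cite{DNPR10,CSS11}. We also rely on an idea of Agarwal and Singh \cite{AS17}: if the counter's noise has the same law at all times and is independent of the losses, its cost in expected regret is additive. In a standard bandit algorithm this independence fails, because the noise affects which losses are observed. Our construction restores it. For later work with full information, see \cite{AFKT23,AKLT24,LY26}.

\medskip
\noindent\textbf{Private Bandits.} The adversarial problem was first treated in \cite{TS13}. Regret $\tilde O(\sqrt{KT}/\eps)$ was obtained in \cite{AS17,TD17} and improved in \cite{ART25}. For stochastic bandits, nearly matching upper and lower bounds appear in \cite{SS18,SS19,AB22}.

\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\Delta_n$ for the probability simplex on $[n]$. Logarithms are natural unless a base is shown, and $\tilde O$ hides logarithmic factors. A variable $\zeta\sim\Lap(\lambda)$ has density $e^{-|x|/\lambda}/(2\lambda)$, and $\E e^{s\zeta}=(1-s^2\lambda^2)^{-1}$ for $|s|\lambda<1$. Throughout, $K,N,T\ge2$ and $0<\eps\le1$.

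\subsection{The Two Bandit Problems}
A bandit algorithm chooses $I_t$ from its internal randomness and the history $(I_s,\ell_s(I_s))_{s<t}$. It knows $T$. The adversary is oblivious, as in \cite{ART25}, and ``regret'' means expected regret.

In bandits with expert advice, the learner also sees distributions $\mu_t^1,\dots,\mu_t^N\in\Delta_K$ before round $t$. The advice is public and fixed in advance. Regret is measured against $\min_j\sum_t\langle\mu_t^j,\ell_t\rangle$.

\subsection{Differential Privacy}

\begin{definition}
An algorithm is $(\eps,\delta)$-differentially private (DP) if, for all loss sequences $\ell,\ell'$ that differ in one round and all $E\subseteq[K]^T$,
\[
\Pb_\ell[I_{1:T}\in E]\le e^\eps\,\Pb_{\ell'}[I_{1:T}\in E]+\delta .
\]
It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

A \emph{counter of depth $d$} receives vectors $Y_1,\dots,Y_B$, where $B\le2^d$. For each interval $J=\{(r-1)2^s+1,\dots,r2^s\}\subseteq[B]$ with $0\le s<d$, it \emph{releases} $\sum_{b\in J}Y_b+\zeta_J$ once $J$ is complete. The noise vectors $\zeta_J$ are i.i.d., with i.i.d.\ coordinates. For $0\le b<B$, the binary expansion of $b$ partitions $[b]$ into at most $d$ such intervals. We add up their releases and pad with fresh noise vectors until there are exactly $d$ noise terms. The result is
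\[
\tilde S_b=Y_1+\dots+Y_b+Z_b .
\]
Here $Z_b$ depends only on the counter's noise, and \emph{its law does not depend on $b$}.

Our algorithms use several counters, and auxiliary randomness $\omega$ that includes the padding and is independent of the $\zeta_J$. We call an algorithm \emph{counter-based} if:
\begin{itemize}
\item $I_t$ is determined by $\omega$ and the releases made before round $t$;
\item the inputs of each counter $C$ are sums of contributions $y_t^C$ over fixed consecutive blocks of rounds, where $y_t^C$ is determined by $\omega$, the releases made before round $t$, and $\ell_t$.
\end{itemize}

\begin{lemma}[Privacy of counters]\label{lem:counter}
Consider a counter-based algorithm in which counter $C$ has depth $d_C$. Let $h_C$ be the change in $y_t^C$ when $\ell_t$ is replaced, with $\omega$ and the earlier releases held fixed.
\begin{itemize}
\item[(a)] If $C$ uses $\Lap(\lambda_C)$ noise and always $\sum_Cd_C\|h_C\|_1/\lambda_C\le\eps$, the algorithm is $\eps$-DP.
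\item[(b)] If $C$ uses $\mathcal N(0,\lambda_C^2)$ noise and always $\sum_Cd_C\|h_C\|_2^2/\lambda_C^2\le\eps^2/(4\log(1/\delta))$, where $0<\delta\le1/2$, the algorithm is $(\eps,\delta)$-DP.
\end{itemize}
\end{lemma}

The proof is standard and is given in Appendix~\ref{app:counter}.

\section{Nearly Optimal Rates for Private Adversarial Bandits}\label{sec:main}

\begin{theorem}[Additive cost of privacy]\label{thm:main}
For all $K,T\ge2$ and $\eps\in(0,1]$, Algorithm~\ref{alg:main} is $\eps$-DP, and on every loss sequence its regret is
\[
O\Big(\sqrt{KT}+\frac K\eps\log^3\Big(2+\frac{\eps T}K\Big)\Big).
\]
\end{theorem}

Since $\sqrt{KT/\eps}=\frac K\eps\sqrt{\eps T/K}$, this bound is $O(\sqrt{KT/\eps})$ throughout the nontrivial range $\eps\ge K/T$. It is of strictly smaller order whenever $\eps\to0$ and $\eps T/K\to\infty$. Together with the non-private lower bound \cite{ACFS02}, it gives the following.

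\begin{corollary}
If $\sqrt{K/T}\log^3(2+T/K)\le\eps\le1$, the minimax regret of $\eps$-DP adversarial bandits is $\Theta(\sqrt{KT})$.
\end{corollary}

\subsection{Proof of Theorem \ref{thm:main}}

Uniform exploration at a fixed rate $\gamma$ is easy to privatize, because the data it collects do not depend on the privacy noise. Its cost is usually bounded by $\gamma T$, but it is also at most $\gamma$ times the regret of the worst arm explored. We therefore explore at a low rate and use the data to replace the arms by \emph{virtual arms}. The best virtual arm is almost as good as the best real arm, and none is very bad. We can then afford to explore the virtual arms twice as often, which yields still better virtual arms, and so on. All these levels run simultaneously. Information passes between them in one direction only, so no level's noise affects its own data.

Formally, a virtual arm is a random sequence $u=(u_1,\dots,u_T)$ in $[K]$ such that $u_t$ is available before the pull in round $t$. Real arms are the constant sequences. Put
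\[
L(u)=\E\sum_{t=1}^T\ell_t(u_t),\qquad \reg(u)=L(u)-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i).
\]

A \emph{gate} takes two virtual arms, a \emph{default} $u$ and a \emph{challenger} $v$, and outputs a virtual arm $o$. It has a rate $\rho$, an integer depth $d$ and a bias $a$, which must satisfy
\begin{equation}\label{eq:adm}
0<\rho\le\tfrac12,\qquad d\ge2,\qquad 2^d\ge(\eps\rho T)^2,\qquad 1\le a\le d .
\end{equation}
A \emph{network} is an ordered list of gates with $\sum_G2\rho_G\le1$, in which every input is a real arm or the output of an earlier gate. In round $t$ the gates first compute their outputs, in order. Then a fresh \emph{label} $\xi_t$ is drawn. For each gate $G$, it equals $(G,0)$ with probability $\rho_G$ and $(G,1)$ with probability $\rho_G$. Otherwise it equals $\bot$. The learner pulls the default of $G$ on label $(G,0)$, and the challenger of $G$ on label $(G,1)$.

\begin{algo}[Gate $G$ with inputs $u,v$ and parameters $(\rho,d,a)$]\label{alg:gate}
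Set
\[
V=\rho T+\frac{d^3}{\eps^2},\qquad \eta=\frac14\sqrt{\frac aV},\qquad \tau=\lceil T2^{-d}\rceil,\qquad c=\eta^2(4\rho\tau+16\rho^2\tau^2).
\]
Split $[T]$ into $B=\lceil T/\tau\rceil\le2^d$ consecutive blocks of length $\tau$, the last possibly shorter. Start a scalar counter of depth $d$ with $\Lap(d/\eps)$ noise. In round $t$ of block $b$:
\begin{enumerate}
\item Using a fresh coin, set $o_t=v_t$ with probability
\[
\min\big\{1,\ \exp\big(\eta\tilde S_{b-1}-(b-1)c-2a\big)\big\},
\]
and set $o_t=u_t$ otherwise.
\item After the pull, record $y_t=\ind\{\xi_t=(G,0)\}\,\ell_t(u_t)-\ind\{\xi_t=(G,1)\}\,\ell_t(v_t)$.
\item If the block ends, give the counter the sum $Y_b$ of the $y_t$ in this block.
\end{enumerate}
\end{algo}

\begin{lemma}[Gate guarantee]\label{lem:gate}
In any network, a gate satisfying \eqref{eq:adm} has
\[
L(o)\le L(u)+4e^{-a}\sigma\quad\text{and}\quad L(o)\le L(v)+20\sqrt a\,\sigma,
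\qquad\text{where }\sigma=\sqrt{\frac T\rho}+\frac{d^{3/2}}{\eps\rho}.
\]
\end{lemma}

We prove this in Appendix~\ref{app:gate}. The lemma concerns only the gate's output. The pulls made on the gate's behalf are accounted for in Lemma~\ref{lem:util}.

By listing some arms twice we may assume that $K$ is a power of two. This changes the bound of Theorem~\ref{thm:main} by at most a factor of two.

\begin{algo}[Private cascade]\label{alg:main}
Let $m=\lceil\log_2(2+\eps T/K)\rceil$ and $\rho_k=2^{-k}/(8K)$. Let $u^{m,1},\dots,u^{m,K}$ be the real arms. For $k=m,m-1,\dots,1$, build \emph{level $k$} as follows.
\begin{enumerate}
\item \emph{Tournament.} Form a complete binary tree with leaves $u^{k,1},\dots,u^{k,K}$. Each node of height $j\ge1$ is a gate on its two children, with parameters $\big((3/2)^j\rho_k,\ 2(m+j),\ 1\big)$. Call the output of the root $v^k$.
\item \emph{Repair.} For each $i\in[K]$, add a gate with default $u^{k,i}$, challenger $v^k$ and parameters $(\rho_k,2m,k)$. Call its output $u^{k-1,i}$.
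\end{enumerate}
Run this network for $T$ rounds, pulling $u^{0,1}_t$ when $\xi_t=\bot$.
\end{algo}

The network has fewer than $2Km$ gates. Assign height $j=0$ to the repair gates. A gate of height $j$ has $\rho\le2^j/(16K)$, so $\rho\le1/16$ and $\eps\rho T\le2^{m+j}$. Hence \eqref{eq:adm} holds. Level $k$ has $K2^{-j}$ gates of height $j$, so its labels have total probability at most
\begin{equation}\label{eq:mass}
2K\rho_k\sum_{j\ge0}(3/4)^j=2^{-k}.
\end{equation}
In particular, the label distribution is well defined.

\begin{lemma}[Privacy guarantee]\label{lem:priv}
Algorithm~\ref{alg:main} is $\eps$-DP.
\end{lemma}

\begin{proof}
Let $\omega$ consist of the labels, the padding, and the uniform variables that implement the gates' coins. Together with the earlier releases, $\omega$ determines every virtual arm at time $t$, so the algorithm is counter-based. Replacing $\ell_t$ changes $y_t$ only at the gate named by $\xi_t$, if there is one, and by at most $1$. Lemma~\ref{lem:counter}(a) applies.
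\end{proof}

\begin{lemma}[Utility guarantee]\label{lem:util}
The regret of Algorithm~\ref{alg:main} is $O(\sqrt{KT}+Km^3/\eps)$.
\end{lemma}

\begin{proof}
Let
\[
\sigma_k=\sqrt{\frac T{\rho_k}}+\frac{(2m)^{3/2}}{\eps\rho_k}=O\Big(2^{k/2}\sqrt{KT}+2^k\frac{Km^{3/2}}\eps\Big).
\]
For a gate of level $k$ and height $j$, the quantity $\sigma$ of Lemma~\ref{lem:gate} is at most $(1+j)^{3/2}(2/3)^{j/2}\sigma_k$. Let $C_0=20\sum_{j\ge1}(1+j)^{3/2}(2/3)^{j/2}<\infty$. Each tournament gate satisfies $L(o)\le\min\{L(u),L(v)\}+20\sigma$. Summing along a path, for every node $o$ of the level-$k$ tournament and every leaf $u^{k,i}$ below it,
\begin{equation}\label{eq:tour}
\reg(o)\le\reg(u^{k,i})+C_0\sigma_k .
\end{equation}

\emph{The best arm stays good.} Let $i^\star$ be a best real arm, so $\reg(u^{m,i^\star})=0$. Apply the first inequality of Lemma~\ref{lem:gate} to its repair gates. For $0\le k\le m$,
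\begin{equation}\label{eq:best}
\reg(u^{k,i^\star})\le A:=4\sum_{s=1}^me^{-s}\sigma_s=O(\sigma_1),
\end{equation}
because $\sigma_s\le2^{s-1}\sigma_1$ and $2<e$.

\emph{No virtual arm is very bad.} By \eqref{eq:tour} and \eqref{eq:best}, $\reg(v^k)\le A+C_0\sigma_k$. The second inequality of Lemma~\ref{lem:gate} then gives, for all $i\in[K]$ and $k\in[m]$,
\[
\reg(u^{k-1,i})\le\beta_{k-1}:=A+(C_0+20)\sqrt k\,\sigma_k .
\]
Also $\reg(u^{m,i})\le\beta_m:=T$. By \eqref{eq:tour}, every input of a level-$k$ gate has regret at most $\beta_k+C_0\sigma_k$.

\emph{The cost of the pulls.} Each label value $x$ specifies a virtual arm $u^x$ to be pulled. The label $\xi_t$ is independent of the values of all virtual arms at time $t$, and its law does not depend on $t$. The learner's regret therefore equals $\sum_x\Pb[\xi_1=x]\reg(u^x)$. By \eqref{eq:mass}, this is at most
\begin{align*}
\beta_0+\sum_{k=1}^m2^{-k}(\beta_k+C_0\sigma_k)
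&\le2^{-m}T+O\Big(\sum_{k=1}^m2^{-k}\sqrt k\,\sigma_k\Big)\\
&\le\frac K\eps+O\Big(\sqrt{KT}\sum_{k\ge1}\sqrt k\,2^{-k/2}+\frac{Km^{3/2}}\eps\sum_{k=1}^m\sqrt k\Big).
\end{align*}
In the last line, the first sum converges and the second is at most $m^{3/2}$.
\end{proof}

Lemmas~\ref{lem:priv} and~\ref{lem:util} prove Theorem~\ref{thm:main}.

\section{Improved Bounds for Bandits with Expert Advice}\label{sec:experts}

As in \cite{ART25}, we may draw an action from each expert's advice and treat the experts as $N$ arms. Conditioning on these draws, Theorem~\ref{thm:main} gives an $\eps$-DP algorithm with regret $O\big(\sqrt{NT}+\frac N\eps\log^3(2+\frac{\eps T}N)\big)$. When $N\gg K$, a different cascade recovers the leading term of EXP4 up to logarithms.

\begin{theorem}[Expert advice]\label{thm:experts}
Let $\Lambda=\log(2NT)$. For bandits with expert advice there are
\begin{itemize}
\item[(a)] an $\eps$-DP algorithm with regret $O\big(\Lambda^2\sqrt{KT}+\Lambda^4N/\eps\big)$;
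\item[(b)] for each $\delta\in(0,1/2]$, an $(\eps,\delta)$-DP algorithm with regret
\[
O\Big(\Lambda^2\sqrt{KT}+\Lambda^3\,\frac{(NKT\log(1/\delta))^{1/3}}{\eps^{2/3}}\Big).
\]
\end{itemize}
\end{theorem}

To compare (b) with \cite{ART25}, write $R=N^{1/6}K^{1/2}T^{2/3}\eps^{-1/3}$ for the first term of their bound. Up to logarithms, our first term is at most $R$ and our second is at most $R^2/T$. The latter is smaller than $R$ whenever $R<T$.

The new difficulty is that uniform exploration over experts does not estimate every expert's loss with small variance. The exploration weights must adapt to the virtual experts, and so they depend on the privacy noise. Each level therefore keeps two counters with independent noise. The first defines the virtual experts and the weights. The second defines nearby copies of the virtual experts, to which the weights are applied. Appendix~\ref{app:experts} gives the algorithm and the proof.

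\section{Limits on Further Improvement}

\subsection{A Nearly Matching Lower Bound}
The term $\sqrt{KT}$ is necessary for $T\ge K$ even without privacy \cite{ACFS02}. The privacy term is necessary with one logarithm. This follows from the group privacy argument used for stochastic bandits \cite{SS18,AB22}, which we record in the form needed here.

\begin{proposition}\label{prop:lb}
Every $\eps$-DP bandit algorithm has worst-case regret $R\ge\frac K{16\eps}\log\big(1+\frac{\eps T}K\big)$.
\end{proposition}

\begin{proof}
We may assume $8R/K<T/2$, since otherwise $R\ge T/8$ and the claim holds. Let $\ell$ give loss $1/2$ to arm $1$ and loss $1$ to all other arms in every round. Some arm $i\ne1$ is pulled at most $2R/(K-1)\le4R/K$ times in expectation. So the event $E$ that it is pulled at most $8R/K$ times has $\Pb_\ell[E]\ge1/2$.

Obtain $\ell'$ by changing the loss of arm $i$ to $0$ in every round, and put $x=8\eps R/K$. The probability of an action sequence $s\in E$ depends only on the losses observed along $s$. Its probability under $\ell'$ thus equals its probability under the sequence that agrees with $\ell'$ when $s_t=i$ and with $\ell$ otherwise. Group privacy gives $\Pb_{\ell'}[s]\ge e^{-x}\Pb_\ell[s]$, and so $\Pb_{\ell'}[E]\ge e^{-x}/2$.

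Under $\ell'$ the realized regret is nonnegative, and on $E$ it is at least $T/4$. Hence $R\ge Te^{-x}/8$, that is, $xe^x\ge\eps T/K$. Since $e^{2x}-1\ge xe^x$, we get $x\ge\frac12\log(1+\eps T/K)$.
\end{proof}

We do not close the remaining gap between $\log$ and $\log^3$ in the privacy term. Of the three logarithms, one comes from the number of levels, three halves from the counters, and one half from the bias of the repair gates.

\subsection{The Barrier for EXP3}
The $\Omega(\sqrt{T/\eps})$ barrier in \cite[Section 5]{ART25} concerns algorithms that quickly reduce the probability of a bad arm to its long-run value. Informally, the cascade avoids it by reducing this probability slowly. With a constant gap, level $k$ needs roughly $\sigma_k$ rounds to react. Up to logarithms, the bad arm is then still pulled with probability at least about $1/(\eps t)$ at times $t\gg1/\eps$.

\appendix

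\section{Proof of Lemma \ref{lem:counter}}\label{app:counter}

Fix $\omega$, and let $\ell,\ell'$ differ only in round $t_0$. By post-processing it suffices to prove privacy of the list $r=(r_{C,J})$ of all releases. Each release is a function $s_{C,J}(r,\ell)$ of the losses and of earlier releases, plus fresh noise with density $\nu_C$. By the chain rule, $r$ has density
\[
\prod_{C,J}\nu_C\big(r_{C,J}-s_{C,J}(r,\ell)\big).
\]
At a fixed $r$, the contributions $y_t^C$ under $\ell$ and $\ell'$ agree for $t\ne t_0$. So $s_{C,J}$ changes only for the at most $d_C$ intervals that contain the block of $t_0$, and it changes by $h_C$.

In case (a), the log-ratio of the two densities is therefore at most $\sum_Cd_C\|h_C\|_1/\lambda_C\le\eps$.

In case (b), draw $r$ under $\ell$ and condition on the releases before round $t_0$, which determine the $h_C$. The log-ratio is then Gaussian with some variance $v\le\kappa^2:=\eps^2/(4\log(1/\delta))$ and mean $v/2$. With probability at least $1-\delta$ it is at most $\kappa^2/2+\kappa\sqrt{2\log(1/\delta)}\le\eps$. This implies $(\eps,\delta)$-DP.

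Averaging over $\omega$ completes both cases.\qed

\section{Proof of Lemma \ref{lem:gate}}\label{app:gate}

\emph{Step 1: parameters.} From $a\le d$ and $V\ge d^3/\eps^2$ we get $\eta\le\eps/(4d)\le1/8$. By \eqref{eq:adm}, $\eps\rho\tau\le\eps\rho+\eps\rho T2^{-d}\le\frac12+2^{-d/2}\le1$. Moreover $B\tau\le2T$, and
\[
\rho^2\tau T\le\rho^2T+\rho^2T^22^{-d}\le\rho T+\eps^{-2}\le V.
\]
It follows that
\begin{equation}\label{eq:par}
\eta\rho\tau\le\tfrac18,\qquad Bc\le2\eta^2(4\rho T+16\rho^2\tau T)\le40\eta^2V=\tfrac52a .
\end{equation}
Let $Z$ be a sum of $d$ independent $\Lap(d/\eps)$ variables, so that every $Z_b$ has the law of $Z$. Since $\eta d/\eps\le1/4$,
\begin{equation}\label{eq:mgf}
\E e^{\eta Z}=(1-\eta^2d^2/\eps^2)^{-d}\le e^{2\eta^2d^3/\eps^2}\le e^{a/8}.
\end{equation}

\emph{Step 2: independence.} Let $\F_t$ be generated by $\xi_1,\dots,\xi_t$ and by all the noise variables and coins of the gates that precede $G$. A gate's records depend only on the labels, its inputs and the fixed losses. By induction along the network, $u_t$ and $v_t$ are $\F_{t-1}$-measurable, and $y_t$ is $\F_t$-measurable. The label $\xi_t$ is independent of $\F_{t-1}$. The noise and coins of $G$ itself are independent of $\F_T$.

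Put $x_t=\ell_t(u_t)-\ell_t(v_t)$, so that $\E[y_t\mid\F_{t-1}]=\rho x_t$. Define
\[
M_b=\eta(Y_1+\dots+Y_b)-bc-2a,\qquad \phi(s)=\min\{1,e^s\},\qquad f(s)=\E\,\phi(s+\eta Z).
\]
In round $t$ of block $b$, the gate selects the challenger with probability $\phi(M_{b-1}+\eta Z_{b-1})$. Conditionally on $\F_{t-1}$, this probability averages to $f(M_{b-1})$. Therefore
\[
\rho\,\E[\ell_t(u_t)-\ell_t(o_t)]=\rho\,\E[f(M_{b-1})x_t]=\E[f(M_{b-1})y_t].
\]
Summing over $t$ gives
\begin{equation}\label{eq:gain}
\rho\,\big(L(u)-L(o)\big)=\sum_{b=1}^B\E[f(M_{b-1})Y_b].
\end{equation}

\emph{Step 3: one block.} Write $\E_b$ for expectation given $\F_{(b-1)\tau}$. Let $\psi(z)=e^z-1-z$. Then $\psi(z)\le\psi(|z|)$, and $\psi$ is increasing on $[0,\infty)$. The variable $|Y_b|$ is at most the number of labels of $G$ in block $b$. This number is independent of $\F_{(b-1)\tau}$ and is stochastically dominated by $\mathrm{Bin}(\tau,2\rho)$. Let
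\[
g=2\rho\tau(e^\eta-1)\le2\rho\tau(\eta+\eta^2)\le\tfrac94\eta\rho\tau<1 .
\]
The binomial moment generating function gives
\[
\E_b\,\psi(\eta Y_b)\le e^g-1-2\rho\tau\eta\le g+g^2-2\rho\tau\eta\le2\rho\tau\eta^2+8\rho^2\tau^2\eta^2=c/2 .
\]
Also $|\eta\,\E_bY_b|\le2\eta\rho\tau\le1/4$. Hence
\[
\E_be^{\eta Y_b}\le1+\eta\,\E_bY_b+c/2\le(1+\eta\,\E_bY_b)(1+c)\le(1+\eta\,\E_bY_b)e^c,
\]
that is,
\begin{equation}\label{eq:block}
\E_b\big[e^{\eta Y_b-c}-1\big]\le\eta\,\E_bY_b .
\end{equation}

\emph{Step 4: the potential.} Let $\Phi(s)=\int_{-\infty}^s\phi$, which equals $e^s$ for $s\le0$ and $1+s$ for $s\ge0$. Thus $\max\{0,s\}\le\Phi(s)\le e^s$. Since $e^{-s}\phi(s)$ is nonincreasing, $\phi(s+r)\le\phi(s)e^r$ for $r\ge0$, and the reverse inequality holds for $r\le0$. Integrating from $0$ to $z$ gives, for either sign of $z$,
\[
\Phi(s+z)-\Phi(s)\le\phi(s)(e^z-1).
\]
Let $F(s)=\E\,\Phi(s+\eta Z)$. Using $\E Z=0$ and \eqref{eq:mgf}, we obtain
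\[
F(s+z)-F(s)\le f(s)(e^z-1),\qquad F(s)\ge\max\{0,s\},\qquad F(M_0)=F(-2a)\le e^{-a}.
\]
Apply the first inequality with $s=M_{b-1}$ and $z=\eta Y_b-c$, take expectations using \eqref{eq:block}, and sum over $b$. By \eqref{eq:gain},
\begin{equation}\label{eq:pot}
\E F(M_B)-e^{-a}\le\eta\rho\,\big(L(u)-L(o)\big).
\end{equation}

\emph{Step 5: the two bounds.} Note that $1/(\eta\rho)=4\sqrt V/(\rho\sqrt a)\le4\sigma/\sqrt a$. Using $F\ge0$ in \eqref{eq:pot} gives $L(o)-L(u)\le4e^{-a}\sigma$. On the other hand,
\[
\E F(M_B)\ge\E M_B=\eta\rho\,\big(L(u)-L(v)\big)-Bc-2a .
\]
With \eqref{eq:par} and \eqref{eq:pot}, this gives $\eta\rho\,(L(o)-L(v))\le\frac52a+2a+e^{-a}\le5a$. Hence $L(o)-L(v)\le20\sqrt a\,\sigma$.\qed

\section{Proof of Theorem \ref{thm:experts}}\label{app:experts}

\subsection{The Algorithm}

A \emph{policy} is a random sequence $\pi=(\pi_t)$ in $\Delta_K$. Put $L(\pi)=\E\sum_t\langle\pi_t,\ell_t\rangle$. The index $i$ ranges over actions, and $j,r$ range over experts. Let $\upsilon$ be the uniform distribution on $[K]$, and set
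\[
m=\lceil\log_2T\rceil,\qquad W=700\,KT\log(2N),\qquad \lambda=\frac1{8\Lambda},\qquad \eta=\min\big\{\sqrt{\Lambda/W},\ \eta_0\big\}.
\]
The remaining parameters depend on the case.
\begin{itemize}
\item[(a)] The noise is $\Lap(\lambda)$, and $\theta=0$, $D=3N$, $\eta_0=\eps/(32m\Lambda D)$.
\item[(b)] The noise is $\mathcal N(0,\lambda^2)$, and
\[
\theta=\frac{\Lambda(N\log(1/\delta))^{1/3}}{(\eps KT)^{2/3}},\qquad D=\sqrt{3N/\theta},\qquad \eta_0=\frac{\eps}{48\Lambda D\sqrt{m\log(1/\delta)}} .
\]
We may assume $\theta\le1$, since otherwise the claimed bound exceeds $T$.
\end{itemize}
In both cases $D\ge1$ and $\eta D\le1/4$. For $x\in\mathbb R^N$ let
\[
H_j(x)=\log\Big(e^{x_j}+\frac1{NT}\sum_re^{x_r}\Big).
\]
Its gradient lies in $\Delta_N$ and is an exponential weights distribution whose prior strongly favors $j$.

\begin{algo}[Private cascade with expert advice]\label{alg:experts}
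Level $k\in[m]$ receives policies $\pi^{k,1},\dots,\pi^{k,N}$ and an exploration policy $q^k$. At the top, $\pi^{m,j}=\mu^j$ and $q^m_t=\frac12\upsilon+\frac1{2N}\sum_j\mu_t^j$. In round $t$ the levels compute their outputs in the order $m,\dots,1$. A fresh label $\xi_t$ then equals $k\in[m]$ with probability $2^{-k}$, in which case $I_t$ is drawn from $q_t^k$ using a fresh uniform variable $U_t$. With the remaining probability $2^{-m}$, $I_t=1$.

We describe level $k$, writing $\gamma=2^{-k}$, $\pi^j=\pi^{k,j}$ and $q=q^k$. It feeds the vectors $y_t$ of step 3 to two independent counters of depth $m$, with blocks of length one. Their estimates of $X_t=y_1+\dots+y_t$ are $X_t+Z_t$ and $X_t+Z'_t$. Initially $w_1(j)=1/(2N)$. In round $t$:
\begin{enumerate}
\item Compute
\[
\tilde\pi_t^j=\sum_r\partial_rH_j(X_{t-1}+Z_{t-1})\,\pi_t^r,\qquad
\check\pi_t^j=\sum_r\partial_rH_j(X_{t-1}+Z'_{t-1})\,\pi_t^r .
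\]
With $\bar w_t(j)=w_t(j)+(1-\|w_t\|_1)/N$, compute
\[
\tilde q_t=\frac{\upsilon}{3T}+\frac1{3N}\sum_j\tilde\pi_t^j+\Big(\frac23-\frac1{3T}\Big)\sum_j\bar w_t(j)\,\check\pi_t^j .
\]
The outputs are $\pi_t^{k-1,j}=\tilde\pi_t^j$ and $q_t^{k-1}=\tilde q_t$.
\item Set $w_{t+1}(j)=w_t(j)(1+z_t(j))$, where
\[
s_t(i)=\frac1{KT}+\sum_jw_t(j)\tilde\pi_t^j(i),\qquad z_t(j)=\frac1{2KT}\sum_i\frac{\tilde\pi_t^j(i)}{s_t(i)} .
\]
\item After the pull, set $y_t(j)=\log(1-\gamma\eta\,\hat\ell_t(j))$, where
\[
\hat\ell_t(j)=\sum_{i:\,q_t(i)<\theta}\pi_t^j(i)+\ind\{\xi_t=k,\ q_t(I_t)\ge\theta\}\,\frac{\pi_t^j(I_t)\,\ell_t(I_t)}{\gamma\,q_t(I_t)} .
\]
\end{enumerate}
\end{algo}

We check that these steps are well defined. We have $\sum_jw_t(j)z_t(j)\le1/(2T)$, so $\|w_t\|_1\le1$ for $t\le T+1$, and $\bar w_t\in\Delta_N$. By construction, at every level and for all values of the releases,
\begin{equation}\label{eq:E1}
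\sum_j\pi_t^j(i)\le3Nq_t(i).
\end{equation}
We use the convention $0/0=0$. When $q_t(i)\ge\theta$, the vector $(\pi_t^j(i)/q_t(i))_j$ has $\ell_1$ norm at most $3N$. In case (b) its entries are at most $1/\theta$, so its $\ell_2$ norm is at most $D$. In both cases its entries are at most $D$, and $0\le\gamma\eta\,\hat\ell_t(j)\le\eta(1+D)\le1/2$.

\subsection{Privacy}
The algorithm is counter-based, with $\omega$ consisting of the padding and all $(\xi_t,U_t)$. Replacing $\ell_t$ affects only the two counters of level $\xi_t$. The map $x\mapsto\log(1-x)$ is $2$-Lipschitz on $[0,1/2]$, so $y_t$ changes by at most $2\eta D$, in $\ell_1$ norm in case (a) and in $\ell_2$ norm in case (b). Since $\eta\le\eta_0$, we have respectively
\[
2m\,\frac{2\eta D}{\lambda}\le\eps\qquad\text{and}\qquad 2m\,\frac{(2\eta D)^2}{\lambda^2}\le\frac{\eps^2}{4\log(1/\delta)} .
\]
Lemma~\ref{lem:counter} applies.

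\subsection{Utility}
Let $Z$ have the common law of the $Z_t$ and $Z_t'$. In both cases a single noise coordinate $\zeta$ has $\E e^{\pm4\Lambda\zeta}\le4/3$. Hence $\E e^{4\Lambda\|Z\|_\infty}\le2N(4/3)^m\le e^{2\Lambda}$. The inequalities of Markov and Jensen give
\begin{equation}\label{eq:noise}
\Pb[\|Z\|_\infty>1]\le(2NT)^{-2},\qquad \E e^{2\|Z\|_\infty}\le e,\qquad \E\|Z\|_\infty\le\tfrac12 .
\end{equation}

\begin{lemma}[Coverage]\label{lem:cover}
At every level and for every $j$, the quantities $v_t(j)=\sum_i\pi_t^j(i)/q_t(i)$ satisfy $\E\sum_tv_t(j)\le W$.
\end{lemma}

\begin{proof}
At level $m$, $v_t(j)\le2K$. It remains to prove the claim for the outputs $\tilde\pi^j,\tilde q$ of a level. We have $z_t(j)\le1/2$ and $\prod_t(1+z_t(j))=2Nw_{T+1}(j)\le2N$. So $\sum_tz_t(j)\le2\log(2N)$, that is,
\[
\sum_{t,i}\tilde\pi_t^j(i)/s_t(i)\le4KT\log(2N).
\]
By \eqref{eq:noise}, with probability at least $1-1/N$ all the $Z_t,Z'_t$ of this level have sup norm at most $1$. On this event $\check\pi_t^j\ge e^{-4}\tilde\pi_t^j$ coordinatewise, and so $\tilde q_t\ge s_t/(3e^4)$. Off this event, \eqref{eq:E1} for the outputs gives $\tilde\pi_t^j(i)/\tilde q_t(i)\le3N$. Therefore
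\[
\E\sum_{t,i}\tilde\pi_t^j(i)/\tilde q_t(i)\le12e^4KT\log(2N)+3KT\le W.\qedhere
\]
\end{proof}

\begin{lemma}[One level]\label{lem:level}
Let $\Gamma=(\theta+4\eta)W$. At every level and for every $j$,
\[
L(\tilde\pi^j)\le L(\pi^j)+\Gamma+\frac6\eta,\qquad L(\tilde q)\le\min_rL(\pi^r)+\Gamma+\frac{3\Lambda}{\gamma\eta}+1 .
\]
\end{lemma}

\begin{proof}
Let $\F_t$ be generated by $(\xi_s,U_s)_{s\le t}$ and all noise except that of this level's second counter. The inputs of the level, and hence $X_t$, depend only on the labels, the $U_s$ and the noise of higher levels. The weights depend in addition on the first counter. So $\pi_t^j$, $q_t$, $X_{t-1}$ and $\bar w_t$ are $\F_{t-1}$-measurable, while $Z'_{t-1}$ is independent of $\F_T$.

\emph{Estimates.} From the definition of $\hat\ell_t$, and since $v_t(j)\ge1$,
\[
0\le\E[\hat\ell_t(j)\mid\F_{t-1}]-\langle\pi_t^j,\ell_t\rangle\le\theta v_t(j),\qquad
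\E[\hat\ell_t(j)^2\mid\F_{t-1}]\le2+\frac{2v_t(j)}\gamma\le\frac{4v_t(j)}\gamma .
\]
As $-\log(1-x)\le x+x^2$ on $[0,1/2]$, Lemma~\ref{lem:cover} yields
\begin{equation}\label{eq:X}
\E[-X_T(j)]\le\gamma\eta\,\big(L(\pi^j)+\Gamma\big).
\end{equation}

\emph{Potential.} Let $\Psi_j(x)=-\E H_j(x+Z)$. For every $x$,
\[
H_j(x+y_t)-H_j(x)=\log\big(1-\gamma\eta\langle\nabla H_j(x),\hat\ell_t\rangle\big)\le-\gamma\eta\langle\nabla H_j(x),\hat\ell_t\rangle .
\]
Take $x=X_{t-1}+Z$ with an independent copy $Z$, and average over $Z$. Then take the expectation given $\F_{t-1}$ and use the lower bound on $\E[\hat\ell_t\mid\F_{t-1}]$. This gives
\begin{equation}\label{eq:step}
\gamma\eta\,\E[\langle\check\pi_t^j,\ell_t\rangle\mid\F_{t-1}]\le\E[\Psi_j(X_t)-\Psi_j(X_{t-1})\mid\F_{t-1}].
\end{equation}
By symmetry of the two counters, $L(\tilde\pi^j)=L(\check\pi^j)$.

\emph{First claim.} Since $\E Z=0$, we have $\Psi_j(x)\le-x_j$. By \eqref{eq:noise},
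\[
-\Psi_j(0)=\E\log\Big(1+\frac1{NT}\sum_re^{Z(r)-Z(j)}\Big)\le\frac eT\le6\gamma,
\]
where we used $\gamma\ge1/(2T)$. Summing \eqref{eq:step} over $t$ and applying \eqref{eq:X} proves the first claim.

\emph{Second claim.} Write $\Psi_j(x)=-\max_rx_r+g_j(x)$. By \eqref{eq:noise}, $|g_j(x)|\le\log(NT)+\frac12\le\Lambda$. Let $p_t\in\Delta_N$ be $\F_{t-1}$-measurable, with $\sum_{t<T}\|p_{t+1}-p_t\|_1\le1$. Summation by parts gives
\[
\sum_{t,j}p_t(j)\big(\Psi_j(X_t)-\Psi_j(X_{t-1})\big)\le-\max_rX_T(r)+3\Lambda .
\]
By \eqref{eq:step} and \eqref{eq:X},
\begin{equation}\label{eq:mix}
\E\sum_{t,j}p_t(j)\langle\check\pi_t^j,\ell_t\rangle\le\min_rL(\pi^r)+\Gamma+\frac{3\Lambda}{\gamma\eta}.
\end{equation}
Taking $p_t$ uniform, the right side bounds $\frac1N\sum_jL(\tilde\pi^j)$. We may also take $p_t=\bar w_t$, because the $w_t(j)$ are nondecreasing in $t$ and their sum grows by at most $1/2$ in total. So \eqref{eq:mix} bounds the loss of both the second and the third component of $\tilde q$. The first component contributes at most $1/3$.
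\end{proof}

Let $L^\star=\min_jL(\mu^j)$. The first claim of Lemma~\ref{lem:level} gives $\min_jL(\pi^{k,j})\le L^\star+m(\Gamma+6/\eta)$ for all $k$. The second claim, applied to level $k+1$, then gives
\[
L(q^k)-L^\star\le(m+1)\Gamma+\frac{6m}\eta+\frac{6\cdot2^k\Lambda}\eta+1\qquad(1\le k<m).
\]
The rounds whose label is not in $[m-1]$ contribute at most $2\cdot2^{-m}T\le2$ to the regret. Since $\xi_t$ is independent of the $q_t^k$, the regret is at most
\[
2+\sum_{k<m}2^{-k}\big(L(q^k)-L^\star\big)=O\Big(m\Gamma+\frac{m\Lambda}\eta\Big)=O\Big(m\sqrt{\Lambda W}+m\theta W+\frac{m\Lambda}{\eta_0}\Big).
\]
We have $m=O(\Lambda)$ and $W=O(\Lambda KT)$, so the first term is $O(\Lambda^2\sqrt{KT})$. In case (a), the other two terms total $O(\Lambda^4N/\eps)$. In case (b), they total
\[
O\Big(\Lambda^2\theta KT+\frac{\Lambda^{7/2}}\eps\sqrt{\frac{N\log(1/\delta)}\theta}\Big)=O\Big(\Lambda^3\,\frac{(NKT\log(1/\delta))^{1/3}}{\eps^{2/3}}\Big).
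\]
This proves Theorem~\ref{thm:experts}.\qed

\end{document}
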